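# Counting molecules without calibration: Two detectors determine the molecular map and the point spread function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting molecules by photon antibunching presupposes that the point spread function (PSF) of the microscope is known. We ask whether the click data can supply it themselves. Two detectors turn out to be necessary and sufficient. They determine the number of molecules even if every molecule has its own unknown band-limited PSF. If the molecules sit at distinct positions and share a PSF with a circular passband, two detectors also determine all positions, all brightnesses and the entire PSF, up to a common shift. Neither the aberrations nor the cutoff frequency need be known, and no minimal separation is required. We also construct confidence sets with finite-sample coverage. For almost every configuration, these single out the true count and shrink at the parametric rate, although the PSF is nonparametric.

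*AMS classification numbers:* 62G05, 62G15, 62P35, 32A15.

## 1 Introduction

### 1.1 Antibunching microscopy

A fluorophore emits at most one photon per excitation pulse. An antibunching microscope scans a specimen, divides the light among $m$ detectors and records how many of them click. Coincidences then distinguish a few bright molecules from many dim ones (Ta et al., 2010, 2015).

Proksch et al. (2022) developed this into molecular maps with confidence statements. From the clicks they extract two images, $s_1$ and $s_2$, which are blurred by the PSF $h$ and by $h^2$, respectively (cf. Schwartz and Oron, 2011). Their count for an isolated cluster of equally bright molecules rests on the identity
$$N=\frac{H_2}{H_1^2}\,\frac{\big(\sum_x s_1(x)\big)^2}{\sum_x s_2(x)},\qquad H_k=\sum_x h(x)^k .$$
The prefactor is the reciprocal of an effective area of the PSF. Overstating the width of $h$ by 10% thus lowers every count by about 17%, however long one measures. Since the specimen itself distorts the PSF, it is natural to ask:

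> *Do the clicks determine the molecules when the PSF is unknown?*

### 1.2 Towards counting without calibration

For an ordinary image the answer is no. A cluster looks exactly like one molecule seen through another PSF with the same passband. Existing approaches to blind deconvolution therefore use further input, such as

- a test pattern (Hall and Qiu, 2007),
- a subspace or optical model for the PSF (Chi, 2016; Soulez and Unser, 2016),
- several coprime filters of finite length (Xu et al., 1995), or
- cross-correlations between camera pixels (Dertinger et al., 2010).

Lian et al. (2026) study quantum limits for estimating a source separation when the PSF is unknown.

Closest in spirit is the work of Gassiat et al. (2022), who identify both factors of a convolution by complex analysis. Their kernel must be a product over two groups of coordinates, which a circular passband rules out. We know of no identifiability result for antibunching data with a nonparametric PSF.

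### 1.3 Our approach

Diffraction makes the click probabilities entire functions of the scan position. Far out in the complex domain one can find points near which the PSF behaves like a single plane wave, with frequency on the rim of the passband. Its amplitude is unknown but cancels from suitable ratios of click probabilities. What remains are Fourier transforms of the molecular configuration on a circle, and these determine the configuration. Continuation is only a tool of proof: the statistical procedure uses finitely many real pixels.

### 1.4 Our contribution

We establish the following.

- **Count.** Two detectors identify the number of molecules and a spatially varying background, even with molecule-specific PSFs (Theorem 3.1). One detector does not.
- **Map.** With a common PSF, they identify the configuration and the PSF (Theorem 3.2). So do the two images $s_1,s_2$ alone (Theorem 3.3).
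- **Confidence.** With $t$ pulses per pixel, and for almost every configuration, the count is recovered with error probability exponentially small in $t$. Positions, brightnesses and the PSF are recovered at rate $t^{-1/2}$ (Theorem 4.1).

Section 2 sets up the model, Sections 3 and 4 state the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Modelling, notation and prerequisites

At scan position $x\in\mathbb R^2$, molecule $j\in\{1,\dots,N\}$ delivers a photon with probability $\mathfrak p_j(x)$, independently of the others. The background contributes a Poisson number of photons with mean $\lambda(x)$. Each photon goes to one of the $m$ detectors uniformly at random.

Let $E_l(x)$ be the probability that exactly $l$ detectors click. The probability that $k$ prescribed detectors stay silent is
$$\sum_{l=0}^m\frac{\binom{m-l}{k}}{\binom mk}E_l(x)=G_{k/m}(x),\qquad G_u=e^{-u\lambda}P_u,\qquad P_u=\prod_{j=1}^N(1-u\mathfrak p_j). \tag{2.1}$$
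This standard description of click statistics (cf. Sperling et al., 2012) is exact, so no truncation bias arises. We call two specimens *indistinguishable* if their probabilities $E_0,\dots,E_m$ agree on some non-empty open set of scan positions. Quantities of the second specimen carry a tilde.

A tempered distribution $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ is *band-limited* if $\hat f$ has compact support. It is then an entire function of exponential type. For $f\ne0$, let $K_f$ be the convex hull of that support and let $\sigma_f(y)=\max_{\xi\in K_f}\xi\cdot y$. The theorem of supports (Hörmander, 1990, Theorem 4.3.3) states that
$$\sigma_{f_1f_2}=\sigma_{f_1}+\sigma_{f_2}. \tag{2.2}$$
Let $\mathcal B$ be the class of non-negative band-limited functions in $L^2(\mathbb R^2)$. Its elements vanish at infinity. For non-zero $f\in\mathcal B$ the spectrum is symmetric and has positive measure, so $\sigma_f>0$ on the unit circle.

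**Assumption 2.1.** We have $N\ge1$, $\lambda\in\mathcal B$ and $\mathfrak p_1,\dots,\mathfrak p_N\in\mathcal B\setminus\{0\}$.

The molecules have a *common PSF* if
$$\mathfrak p_j(x)=w_j\,g(x-x_j),\qquad w_j>0,\qquad \sum_jx_j=0,\qquad \prod_jw_j=1. \tag{2.3}$$
The last two conditions fix the shift and the scale, which could otherwise be moved into $g$. The brightness of molecule $j$ is $w_j\max g$.

We call $g$ *round* if $K_g$ is a disc. In scalar diffraction theory, a circular pupil yields a round PSF under arbitrary phase aberrations, by (2.2). The same holds for a confocal microscope, the mode in which Proksch et al. (2022) count.

## 3 Identifiability

Assumption 2.1 is imposed on both specimens throughout. Our first result needs no relation between the $\mathfrak p_j$, so they may depend on the depth and orientation of each molecule.

**Theorem 3.1 (The count).** *Let $m\ge2$. Indistinguishable specimens satisfy $N=\tilde N$ and $\lambda=\tilde\lambda$.*

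For a common PSF much more is true.

**Theorem 3.2 (The map and the PSF).** *Let $m\ge2$, and let two indistinguishable specimens have the form (2.3), with $g$ round and $\tilde g\in\mathcal B$ arbitrary. Then*
$$\sum_jw_j^{-k}\delta_{x_j}=\sum_j\tilde w_j^{-k}\delta_{\tilde x_j},\qquad k=1,\dots,m-1. \tag{3.1}$$
*Suppose further that the first specimen satisfies one of the following:*

- *(a) its molecules have distinct positions;*
- *(b) its molecules are equally bright;*
- *(c) $m\ge3$, and molecules at the same position are equally bright.*

*Then $g=\tilde g$ and, after relabelling, $(w_j,x_j)=(\tilde w_j,\tilde x_j)$ for all $j$.*

Cases (b) and (c) allow several molecules at one grid point, as in Proksch et al. (2022).

The proof of Theorem 3.2 exploits the full nonlinearity of (2.1), much of which comes from rare multi-photon events. It is therefore of interest that the two lowest-order images $s_k=\sum_j\mathfrak p_j^k$, $k=1,2$, already suffice.

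**Theorem 3.3 (Two images).** *Let two specimens have the form (2.3), with $g$ round, and let both satisfy (a) or both satisfy (b). If $s_1=\tilde s_1$ and $s_2=\tilde s_2$ on a non-empty open set, then $g=\tilde g$ and the configurations coincide.*

In particular, the calibration constant $H_2/H_1^2$ is determined by the very images to which it is applied.

**Remark 3.4 (Sharpness).**

1. *One detector never suffices.* A single molecule with PSF $\tilde g=1-\prod_j(1-\mathfrak p_j)\in\mathcal B$ gives the same $G_1$ as the whole specimen. If $g$ is round, so is $\tilde g$. Indeed, the spectrum of $\prod_j\mathfrak p_j$ has hull $NK_g$, and all other terms have spectrum in $(N-1)K_g$.
2. *One image does not suffice.* If $s_1\le1$, take a single molecule with PSF $\tilde g=s_1$.
3. *Smoothness cannot replace the band limit.* If the $\mathfrak p_j$ are smooth with disjoint supports, a single molecule with PSF $s_1$ produces the same clicks for every $m$.

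## 4 Statistical molecule counting

Now let $m=2$ and $\lambda=0$, and fix bounds $N_{\max},\Omega,L\ge1$. Write $D_\Omega$ for the closed disc of radius $\Omega$ about the origin. Let $\mathcal T$ consist of all $\vartheta=(N,(w_j),(x_j),g)$ of the form (2.3) with $g\in\mathcal B$ and
$$N\le N_{\max},\quad |x_j|\le L,\quad w_j\le L,\quad w_jg\le1,\quad \operatorname{supp}\hat g\subset D_\Omega,\quad g(x)\le \frac{L}{(1+|x|)^{3}}.$$
The decay is that of the Airy pattern. We admit $g=0$, so that $\mathcal T$ is compact under locally uniform convergence. For two parameters with the same $N$, put
$$d(\tilde\vartheta,\vartheta)=\sum_j\big(|\tilde w_j-w_j|+|\tilde x_j-x_j|\big)+\sup_x\frac{|\tilde g(x)-g(x)|}{1+|x|},$$
minimized over relabellings.

Fix a pixel size $\delta\le\pi/(N_{\max}\Omega)$. Apply $t$ independent pulses at each pixel of the window $W_t=\{x\in\delta\mathbb Z^2:|x|\le t^{1/4}\}$, and let $Y_x^l$ count the pulses with $l$ clicks. Then
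$$\widehat F(x)=\tfrac1t\big(\tfrac12Y^1_x+Y^2_x,\;Y^1_x+Y^2_x\big)\quad\text{is unbiased for}\quad F_\vartheta(x)=\big(1-G_{1/2}(x),\,1-G_1(x)\big).$$
For $\alpha\in(0,1)$, set $\ell=\log(2/\alpha)$ and $V=2\pi N_{\max}L^2/\delta^2$, and define
$$\mathcal C_t=\big\{\vartheta\in\mathcal T:\|\widehat F-F_\vartheta\|_{\ell^2(W_t)}\le r_t\big\},\qquad r_t=\sqrt{2V\ell/t}+\ell/t .$$

Let $\mu=\sum_jw_j\delta_{x_j}$. We call a configuration *regular* if its positions are distinct and $\hat\mu:\mathbb R^2\to\mathbb C$ has an invertible differential at each of its zeros in $D_\Omega$.

**Theorem 4.1.**

*(i) For all $\vartheta\in\mathcal T$ and $t\ge1$, we have $\mathbb P_\vartheta(\vartheta\in\mathcal C_t)\ge1-\alpha$.*

*(ii) Let $\vartheta\in\mathcal T$ have a round PSF and a regular configuration. There are $c,C>0$, depending only on $\vartheta,\mathcal T,\delta$, with the following property. If $\ell\le ct$ and $\vartheta\in\mathcal C_t$, then every $\tilde\vartheta\in\mathcal C_t$ satisfies*
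$$\tilde N=N\qquad\text{and}\qquad d(\tilde\vartheta,\vartheta)\le C\sqrt{\ell/t}.$$

**Remark 4.2.**

1. *Almost every configuration is regular.* At a zero of $\hat\mu$ we have $\xi\ne0$, so the derivatives of $\hat\mu(\xi)$ in $w_1$ and $x_1$ span $\mathbb C$ over $\mathbb R$. Parametric transversality gives the claim. Every configuration with distinct positions and diameter below $\pi/\Omega$ is also regular, because $\hat\mu$ then has no zeros in $D_\Omega$.
2. A least squares estimator over $\mathcal T$ belongs to $\mathcal C_t$ whenever that set is non-empty. In case (ii) it therefore satisfies $\mathbb P(\widehat N\ne N)\le2e^{-ct}$, and its error in $d$ is $O_{\mathbb P}(t^{-1/2})$.
3. The smallest and largest counts in a region, taken over $\mathcal C_t$, give intervals that are valid simultaneously for all regions. This is a molecular map, in coordinates centred at the centroid. In case (ii), the interval collapses to the true count for any fixed region whose boundary avoids the molecules.

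## 5 Discussion and outlook

### 5.1 Summary

A second detector was introduced to calibrate the brightness of the molecules. We have shown that it calibrates the microscope as well. For regular configurations, leaving the PSF nonparametric does not affect the parametric rate.

### 5.2 Future work

The constants in Theorem 4.1(ii) come from compactness and are not explicit. They may well be large for dense or dim clusters, so we make no claim about the number of pulses needed in practice. We also give no efficient algorithm for computing $\mathcal C_t$.

Gaussian and STED PSFs are not band-limited and are not covered. Neither are continuous marker densities, whose Fourier transforms are not determined by their values on a circle. Finally, we do not know whether case (c) of Theorem 3.2 holds with two detectors.

## A Proofs

### A.1 Auxiliary results

The first lemma is a relative of Wiman–Valiron theory and of the logarithmic difference lemma (Halburd and Korhonen, 2006; Chiang and Feng, 2008). We need it for several functions along one common sequence.

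**Lemma A.1.** *Let $f_1,\dots,f_n$ be non-zero and band-limited. Let $\theta$ be a unit vector at which every $\sigma_k=\sigma_{f_k}$ is differentiable, and put $\xi_k=\nabla\sigma_k(\theta)$. Then there are points $z_\nu\in\mathbb C^2$ such that, for every $k$, as $\nu\to\infty$,*
$$\frac{\log|f_k(z_\nu)|}{\nu}\to\sigma_k(\theta),\qquad\frac{f_k(z_\nu+v)}{f_k(z_\nu)}\to e^{i\xi_k\cdot v}\quad\text{locally uniformly in }v\in\mathbb C^2 .$$

The hypothesis holds for almost every $\theta$.

*Proof.* We may assume that the $f_k$ are Schwartz functions. Otherwise, take a band-limited Schwartz function $\chi$ with $K_\chi$ a disc, apply the result to $\chi,\chi f_1,\dots,\chi f_n$, and divide, using (2.2). Normalize so that $|f_k(x-iy)|\le e^{\sigma_k(y)}$.

For $f=\prod_kf_k$, Paley–Wiener theory gives
$$\nu^{-1}\log\sup_x|f(x-i\nu\theta)|\to\sigma_f(\theta).$$
(For the lower bound, pair $\hat f$ with a test function supported where $\xi\cdot\theta>\sigma_f(\theta)-\varepsilon$.) By (2.2) and the upper bound on each factor, there are points $a_\nu\in\mathbb R^2-i\nu\theta$ with $\log|f_k(a_\nu)|=\nu\sigma_k(\theta)-o(\nu)$ for all $k$.

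The functions $U_k(x-iy)=\log|f_k(x-iy)|-\xi_k\cdot y$ are subharmonic on $\mathbb C^2$ and bounded above by $\sigma_k(y)-\xi_k\cdot y$. As $\sigma_k(\theta)=\xi_k\cdot\theta$, we have $U_k(a_\nu)=o(\nu)$. Choose $\rho_\nu\to\infty$ with $\rho_\nu=o(\nu)$ and $U_k(a_\nu)=o(\rho_\nu)$ for all $k$, and put
$$V_{k,\nu}(\zeta)=\rho_\nu^{-1}U_k(a_\nu+\rho_\nu\zeta).$$
Homogeneity of $\sigma_k$ and its differentiability at $\theta$ give $V_{k,\nu}\le o(1)$ on compact sets. Since $V_{k,\nu}(0)\to0$, the sub-mean value inequality yields $V_{k,\nu}\to0$ in $L^1_{\rm loc}$. For subharmonic functions this implies $\nabla V_{k,\nu}\to0$ in $L^1_{\rm loc}$ (Hörmander, 1994, Theorem 3.2.13).

Hence, for every fixed $T$, the average of
$$\sum_k\Big(\frac{|U_k(z)|}{\rho_\nu}+\int_{|v|\le T}|U_k(z+v)-U_k(z)|\,dv\Big)$$
over $|z-a_\nu|\le\rho_\nu$ tends to zero. Let $T\to\infty$ slowly enough that this persists, and choose $z_\nu$ in the ball at which the expression is at most its average. The first assertion follows.

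The entire functions $\Phi_\nu(v)=e^{-i\xi_k\cdot v}f_k(z_\nu+v)/f_k(z_\nu)$ satisfy $\log|\Phi_\nu|\to0$ in $L^1_{\rm loc}$. By subharmonicity, $|\Phi_\nu|\le1+o(1)$ on compact sets. Since $\Phi_\nu(0)=1$, Montel's theorem and the maximum principle give $\Phi_\nu\to1$. ∎

**Lemma A.2.** *Let $a_j\in\mathbb R^2$ be distinct and let $Q_j$ be polynomials. If the finite sum $\sum_jQ_j(\xi)e^{i\xi\cdot a_j}$ vanishes at infinitely many points of the circle $|\xi|=R$, then each $Q_j$ vanishes on that circle.*

*Proof.* With $\xi=R(\cos\phi,\sin\phi)$, the sum is entire in $\phi$ and so vanishes identically. Choose a real $\phi_0$ such that the numbers $b_j=a_j\cdot(\sin\phi_0,-\cos\phi_0)$ are distinct. Along $\phi=\phi_0+i\tau$, the exponentials have moduli $e^{Rb_j\sinh\tau}$. Each $Q_j$ that does not vanish on the circle has modulus of order $e^{k_j\tau}$, for some integer $k_j$, as $\tau\to\infty$. If there were any such $Q_j$, one term would dominate the sum. ∎

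The next lemma will yield uniqueness of the PSF. It uses the following theorem of Ax (1971). If holomorphic functions $y_1,\dots,y_q$ of one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

**Lemma A.3.** *Let $A$ and $B$ be non-zero finite sums of the form $\sum_jc_je^{i\zeta\cdot a_j}$ with $a_j\in\mathbb R^2$. Let $R>0$, and let $\sigma$ be the support function of a compact convex set. Then the unit vectors $\theta$ with*
$$A\big(R\theta-\nabla\sigma(\theta)\big)=B\big(2R\theta-\nabla\sigma(\theta)\big)=0 \tag{A.1}$$
*form a null set.*

*Proof.* Suppose not. Denote the two arguments by $\zeta_1$ and $\zeta_2=\zeta_1+R\theta$. As functions of the angle of $\theta$, both are differentiable almost everywhere, with derivatives orthogonal to $\theta$, because $\sigma$ is convex and homogeneous. Their derivatives differ by $R\theta^\perp\ne0$. Exchanging $(A,\zeta_1,R)$ with $(B,\zeta_2,-R)$ if necessary, we may assume that (A.1) and $\zeta_1'\ne0$ hold on a set of positive measure.

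The real zero set of $A$ is a countable union of points and regular analytic arcs. On a subset of positive measure, $\zeta_1$ therefore lies on a single arc $\gamma(s)$, and $\theta$ equals its suitably oriented unit normal $\mathbf n(s)$. Thus $\mathbf n$ is non-constant, and by analyticity
$$A(\gamma)\equiv0,\qquad B(\gamma+R\mathbf n)\equiv0. \tag{A.2}$$

Let $b_1,\dots,b_q$ be a $\mathbb Z$-basis of the group generated by the frequencies of $A$ and $B$. Put
$$y_k=ib_k\cdot\gamma,\qquad \tilde y_k=iRb_k\cdot\mathbf n,\qquad \mathbb K=\mathbb C(e^{y_1},\dots,e^{y_q}).$$
The first relation in (A.2) gives $\operatorname{trdeg}\mathbb K\le q-1$. Since $\gamma$ is not straight, the $y_k$ are $\mathbb Q$-linearly independent modulo constants. By Ax's theorem, the two coordinates of $\gamma$ are then algebraically independent over $\mathbb K$.

Some partial derivative $A_1$ of $A$, possibly $A$ itself, vanishes on $\gamma$ while $\nabla A_1(\gamma)\not\equiv0$. As $\mathbf n$ is a unit vector parallel to $\nabla A_1(\gamma)\in\mathbb K^2$, its coordinates are algebraic over $\mathbb K$. A relation $a\cdot\gamma+b\cdot\mathbf n=\text{const}$ with $a,b\in\mathbb R^2$ therefore forces $a=0$, and then $b=0$.

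So the $2q$ functions $y_k,\tilde y_k$ are $\mathbb Q$-linearly independent modulo constants. Ax's theorem now gives
$$\operatorname{trdeg}\mathbb K(\gamma,\mathbf n,e^{\tilde y_1},\dots,e^{\tilde y_q})\ge2q+1 .$$
But the second relation in (A.2) is a non-trivial algebraic relation among the $e^{\tilde y_k}$ over $\mathbb K$. The degree is thus at most $(q-1)+2+(q-1)=2q$, a contradiction. ∎

### A.2 Proof of Theorem 3.1

By analyticity, $e^{-u\lambda}P_u=e^{-u\tilde\lambda}\tilde P_u$ on $\mathbb C^2$ for $u=1/m,\dots,1$.

Restrict this identity to the complexification of any real line. There $e^{u(\tilde\lambda-\lambda)}=\tilde P_u/P_u$ is an entire quotient of functions of exponential type. By Lindelöf's theorem such a quotient has exponential type, so $\tilde\lambda-\lambda$ is affine on the line. It vanishes at infinity, and hence $\lambda=\tilde\lambda$ and $P_u=\tilde P_u$.

Apply Lemma A.1 to all $\mathfrak p_j$ and $\tilde{\mathfrak p}_j$. Each of them tends to infinity in modulus along $z_\nu$. For two different values $u_1,u_2$ of $u$, we obtain
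$$(u_2/u_1)^N=\lim_\nu\frac{P_{u_2}(z_\nu)}{P_{u_1}(z_\nu)}=\lim_\nu\frac{\tilde P_{u_2}(z_\nu)}{\tilde P_{u_1}(z_\nu)}=(u_2/u_1)^{\tilde N}.\qquad∎$$

### A.3 Proof of Theorem 3.2

We know that $N=\tilde N$ and $P_u=\tilde P_u$. Let $R$ be the radius of $K_g$, and apply Lemma A.1 to $g$ and $\tilde g$. Comparing the growth of $P_u(z_\nu)$ and $\tilde P_u(z_\nu)$ gives $\sigma_{\tilde g}(\theta)=R$ for almost every $\theta$. Hence $K_{\tilde g}=K_g$.

Write $\xi=R\theta$, $M=g(z_\nu)$ and $g_j=\mathfrak p_j(z_\nu)$, and likewise with tildes. Then
$$g_j/M\to w_je^{-i\xi\cdot x_j},\qquad \tilde g_j/\tilde M\to\tilde w_je^{-i\xi\cdot\tilde x_j}. \tag{A.3}$$

**The configuration.** By (2.3) and (A.3), $P_u(z_\nu)\sim(-uM)^N$ and $\tilde P_u(z_\nu)\sim(-u\tilde M)^N$. Along a subsequence, $\tilde M/M$ therefore tends to an $N$-th root of unity $\omega$.

Let $\Lambda$ be the principal logarithm of $\prod_jg_j/\tilde g_j$, a product that tends to $1$. The identity $P_u=\tilde P_u$ gives
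$$\Lambda=\sum_j\log\frac{1-1/(u\tilde g_j)}{1-1/(ug_j)}=\sum_{k=1}^{m-1}\frac{\tau_k}{k\,u^k}+O(|M|^{-m}),\qquad \tau_k=\sum_j\big(g_j^{-k}-\tilde g_j^{-k}\big).$$
For the $m$ values of $u$, this is a Vandermonde system in $\Lambda,\tau_1,\dots,\tau_{m-1}$. Thus $\tau_k=O(|M|^{-m})$. Multiplying by $M^k$ and passing to the limit yields
$$\sum_jw_j^{-k}e^{ik\xi\cdot x_j}=\omega^{-k}\sum_j\tilde w_j^{-k}e^{ik\xi\cdot\tilde x_j},\qquad k=1,\dots,m-1. \tag{A.4}$$
Some value of $\omega$ occurs for infinitely many $\theta$. By Lemma A.2, (3.1) holds up to the factor $\omega^{-k}$. Positivity for $k=1$ forces $\omega=1$, which proves (3.1).

The three cases now follow.

- In case (a), the measure with $k=1$ has $N$ atoms. So the $N$ positions $\tilde x_j$ are distinct, and all weights can be read off.
- In case (b), $\sum_j\tilde w_j^{-1}=N$ and $\prod_j\tilde w_j=1$. Equality in the AM–GM inequality gives $\tilde w_j=1$ for all $j$, and (3.1) then gives the multiplicities.
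- In case (c), apply Cauchy–Schwarz to (3.1) with $k=1,2$. The second specimen has at least as many molecules at each position as the first. As the totals agree, equality holds everywhere, and the weights agree too.

**The PSF.** The configurations now coincide. Put
$$A(\zeta)=\sum_je^{i\zeta\cdot x_j},\qquad B(\zeta)=\sum_jw_j^{-1}e^{i\zeta\cdot x_j}.$$
Suppose that $\Delta=\tilde g-g\ne0$. Apply Lemma A.1 to $g,\tilde g,\Delta$, and let $\eta=\nabla\sigma_\Delta(\theta)$.

By Lemma A.2, $B(\xi)\ne0$ for almost every $\theta$. For such $\theta$, (A.4) with $k=1$ shows that every limit point of $\tilde M/M$ equals $1$. So $\varepsilon_\nu=\Delta(z_\nu)/M$ is non-zero and tends to $0$. With $\Delta_j=\tilde g_j-g_j$,
$$\frac{\Delta_j}{g_j}=\varepsilon_\nu\big(e^{i(\xi-\eta)\cdot x_j}+o(1)\big),\qquad \frac{\Delta_j}{g_j^2}=\frac{\varepsilon_\nu}{M}\big(w_j^{-1}e^{i(2\xi-\eta)\cdot x_j}+o(1)\big).$$
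Let $c_1\ne c_2$ be two values of $1/u$. The identity $\tilde P_u/P_u=1$ for $c_1$, and its quotient by the one for $c_2$, read
$$\prod_j\Big(1+\frac{\Delta_j}{g_j-c_1}\Big)=1,\qquad\prod_j\Big(1+\frac{(c_1-c_2)\Delta_j}{(g_j-c_1)(\tilde g_j-c_2)}\Big)=1 .$$
Expanding each product to first order gives $A(\xi-\eta)=B(2\xi-\eta)=0$ for almost every $\theta$. This contradicts Lemma A.3. ∎

### A.4 Proof of Theorem 3.3

The images agree everywhere, by analyticity. Put $S_k(\xi)=\sum_jw_j^ke^{-ik\xi\cdot x_j}$. From $s_1=\tilde s_1$ we get $S_1\hat g=\tilde S_1\hat{\tilde g}$. Since $S_1$ and $\tilde S_1$ vanish only on null sets, $K_g=K_{\tilde g}$.

Evaluate the identity $s_1^2\tilde s_2=\tilde s_1^2s_2$ at the points of Lemma A.1 and divide by $M^2\tilde M^2$. By (A.3),
$$S_1^2\tilde S_2=\tilde S_1^2S_2 \tag{A.5}$$
on the circle $|\xi|=R$. By Lemma A.2, this is an identity of exponential sums. It is unchanged if either configuration is translated or has its weights multiplied by a constant.

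Order $\mathbb R^2$ lexicographically, and call $a$ the exponent of $e^{-i\xi\cdot a}$. Translate and rescale each configuration so that its smallest position is $0$, with weight $1$. If $n_0$ and $\tilde n_0$ molecules sit there, the constant terms in (A.5) give $n_0=\tilde n_0$.

Suppose that $S_1\ne\tilde S_1$, and let $a>0$ be the smallest exponent at which they differ. Under (a) or (b), the configurations then agree at all positions below $a$. Hence $S_2-\tilde S_2$ contains only exponents that are at least $2a$. Rewrite (A.5) as
$$(S_1-\tilde S_1)(S_1+\tilde S_1)\tilde S_2=\tilde S_1^2\,(S_2-\tilde S_2).$$
The left side has a non-zero term with exponent $a$, and the right side has none. This is a contradiction.

The configurations thus agree up to shift and scale, and so exactly under (2.3). Finally, $S_1\hat g=S_1\hat{\tilde g}$ gives $g=\tilde g$. ∎

### A.5 Proof of Theorem 4.1

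We first show that the linearized problem is injective.

**Lemma A.4.** *Let $g$ be round and the $x_j$ distinct. Let $\dot g$ be band-limited, let $\sum_j\dot x_j=0$ and $\sum_j\dot w_j/w_j=0$, and put*
$$\dot{\mathfrak p}_j=(\dot w_jg-w_j\dot x_j\cdot\nabla g+w_j\dot g)(\cdot-x_j).$$
*If $\sum_j\dot{\mathfrak p}_j\prod_{i\ne j}(1-u\mathfrak p_i)\equiv0$ for $u=\frac12$ and $u=1$, then $\dot w$, $\dot x$ and $\dot g$ all vanish.*

*Proof.* Apply Lemma A.1 to $g$, and also to $\dot g$ if $\dot g\ne0$. Keep the notation of Section A.3, now with $\eta=\nabla\sigma_{\dot g}(\theta)$ and $\varepsilon_\nu=\dot g(z_\nu)/M$. Dividing the two hypotheses by $P_u$ and subtracting suitable multiples gives
$$\sum_j\frac{\dot{\mathfrak p}_j(z_\nu)}{g_j-1}=0,\qquad\sum_j\frac{\dot{\mathfrak p}_j(z_\nu)}{(g_j-1)(g_j-2)}=0. \tag{A.6}$$
Put $\beta_j(\xi)=\dot w_j/w_j-i\xi\cdot\dot x_j$, so that $\sum_j\beta_j=0$. The convergence in Lemma A.1 extends to derivatives, so
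$$\dot{\mathfrak p}_j(z_\nu)/g_j=\beta_j(\xi)+o(1)+\varepsilon_\nu\big(e^{i(\xi-\eta)\cdot x_j}+o(1)\big).$$
The last term is absent if $\dot g=0$. Pass to a subsequence with $\varepsilon_\nu\to\varepsilon\in\mathbb C\cup\{\infty\}$.

- If $\varepsilon=\infty$, then (A.6) gives $A(\xi-\eta)=B(2\xi-\eta)=0$. By Lemma A.3, this happens only for a null set of $\theta$.
- If $0<|\varepsilon|<\infty$, then $\sigma_{\dot g}(\theta)=\sigma_g(\theta)$. At almost every such $\theta$ the gradients agree as well, so $\eta=\xi$. The first equation of (A.6) then gives $\varepsilon N=0$, which is false.

Thus $\varepsilon=0$ for almost every $\theta$. The second equation of (A.6), multiplied by $M$, yields
$$\sum_jw_j^{-1}\beta_j(\xi)e^{i\xi\cdot x_j}=0.$$
By Lemma A.2, each $\beta_j$ vanishes on the circle, so $\dot w=0$ and $\dot x=0$.

Now $\dot{\mathfrak p}_j=w_j\dot g(\cdot-x_j)$. If $\dot g\ne0$, dividing (A.6) by $\varepsilon_\nu$ and $\varepsilon_\nu/M$, respectively, gives $A(\xi-\eta)=B(2\xi-\eta)=0$ for almost every $\theta$. This contradicts Lemma A.3. ∎

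**Lemma A.5.** *For $\vartheta$ as in Theorem 4.1(ii) there are $c_0,C_0>0$ with the following property. If $\tilde\vartheta\in\mathcal T$ and $\|F_{\tilde\vartheta}-F_\vartheta\|_{L^2}\le c_0$, then $\tilde N=N$ and $d(\tilde\vartheta,\vartheta)\le C_0\|F_{\tilde\vartheta}-F_\vartheta\|_{L^2}$.*

*Proof.* Band-limited functions with spectrum in $D_\Omega$ and a common polynomial bound on $\mathbb R^2$ form a normal family on $\mathbb C^2$. Indeed, they are all reproduced by convolution with one fixed band-limited Schwartz function. We pass to subsequences freely.

Suppose the claim fails along a sequence $\vartheta^n$ with $\|F_{\vartheta^n}-F_\vartheta\|_{L^2}\to0$. Then $\vartheta^n$ converges in $\mathcal T$ to a parameter with the same $F$ as $\vartheta$, and hence with a non-zero PSF. By Theorem 3.2(a), the limit is $\vartheta$. So $N^n=N$ eventually, and we must have
$$\|F_{\vartheta^n}-F_\vartheta\|_{L^2}/d_n\to0,\qquad d_n=d(\vartheta^n,\vartheta)>0 .$$

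Put $\Delta_n=(g^n-g)/d_n$, so that $|\Delta_n(x)|\le1+|x|$. After relabelling, we may assume that $(w^n-w)/d_n\to\dot w$, that $(x^n-x)/d_n\to\dot x$, and that $\Delta_n\to\dot g$ locally uniformly, with $\dot g$ band-limited. By (2.3), the limits obey the two linear constraints of Lemma A.4. Write
$$\frac{\mathfrak p_j^n-\mathfrak p_j}{d_n}=w_j\Delta_n(\cdot-x_j)+e_j^n,\qquad e_j^n=\frac{w_j^ng^n(\cdot-x_j^n)-w_jg^n(\cdot-x_j)}{d_n}. \tag{A.7}$$
By Bernstein's inequality for band-limited functions, the $L^2$ and $L^\infty$ norms of $e_j^n$ are at most $C(|w_j^n-w_j|+|x_j^n-x_j|)/d_n$. The left side of (A.7) is therefore bounded by $C(1+|x|)$, and it converges pointwise to $\dot{\mathfrak p}_j$. Telescoping gives
$$\frac{P_u-P_u^n}{u\,d_n}=\sum_j\frac{\mathfrak p^n_j-\mathfrak p_j}{d_n}\,\Pi_j^n,\qquad\Pi^n_j=\prod_{i<j}(1-u\mathfrak p^n_i)\prod_{i>j}(1-u\mathfrak p_i). \tag{A.8}$$
The left side tends to zero in $L^2$. So Lemma A.4 applies, and $\dot w$, $\dot x$ and $\dot g$ vanish.

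It follows that $e^n_j\to0$ in $L^2$. Moreover, $|\Pi_j^n-1|\le C(1+|x|)^{-3}$. By dominated convergence, with the square-integrable majorant $C(1+|x|)^{-2}$, replacing $\Pi^n_j$ by $1$ changes (A.8) by $o(1)$ in $L^2$. Hence $\|\mu*\Delta_n\|_{L^2}\to0$.

Let $Z=\{\zeta_k\}$ consist of the origin and the zeros of $\hat\mu$ in $D_\Omega$. By regularity, $Z$ is finite and $\operatorname{dist}(\xi,Z)\le C|\hat\mu(\xi)|$ on $D_\Omega$. Partition $D_\Omega$ according to the nearest point of $Z$, and let $c_{k,n}$ be the integral of $\hat\Delta_n$ over the cell of $\zeta_k$. Then
$$\Big|\Delta_n(x)-\sum_kc_{k,n}e^{i\zeta_k\cdot x}\Big|\le|x|\int_{D_\Omega}\operatorname{dist}(\xi,Z)\,|\hat\Delta_n(\xi)|\,d\xi\le C|x|\,\|\mu*\Delta_n\|_{L^2}.$$
Since $\Delta_n\to0$ locally uniformly and the exponentials are linearly independent, $c_{k,n}\to0$. Therefore $\sup_x|\Delta_n(x)|/(1+|x|)\to0$. Together with $\dot w=0$ and $\dot x=0$, this says that $d_n=o(d_n)$, a contradiction. ∎

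**Proof of (i).** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Independent centred vectors with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big).$$
The vector $\widehat F-F_\vartheta$ is such a sum, with one term for each pixel and pulse, and with $b=\sqrt2/t$. A term at pixel $x$ has second moment at most $2t^{-2}\sum_j\mathfrak p_j(x)$. Poisson summation gives
$$\sum_{x\in\delta\mathbb Z^2}g(x-x_j)=\delta^{-2}\int g\le\pi L/\delta^2 .$$
So we may take $v=V/t$. For $r=r_t$, the bound is then at most $2e^{-\ell}=\alpha$.

**Proof of (ii).** If $\vartheta,\tilde\vartheta\in\mathcal C_t$, then $\|F_{\tilde\vartheta}-F_\vartheta\|_{\ell^2(W_t)}\le2r_t$. Uniformly on $\mathcal T$ we have $|F|\le C(1+|x|)^{-3}$, so the pixels outside $W_t$ contribute $O(t^{-1/2})$ to the $\ell^2$ norm.

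The spectrum of $F_{\tilde\vartheta}-F_\vartheta$ lies in $D_{N_{\max}\Omega}\subset[-\pi/\delta,\pi/\delta]^2$. Parseval's identity therefore gives, for $\ell\le t$,
$$\|F_{\tilde\vartheta}-F_\vartheta\|_{L^2}=\delta\,\|F_{\tilde\vartheta}-F_\vartheta\|_{\ell^2(\delta\mathbb Z^2)}\le C\sqrt{\ell/t}.$$
If $\ell\le ct$ with $c$ small enough, this is at most $c_0$, and Lemma A.5 completes the proof. ∎
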